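# Thresholds for Sparse Fourier Transform Computation with Bursty Spectra

Claude

*Autonomous unpublished manuscript*

***Abstract*— We analyze the FFAST algorithm when the $K$ non-zero Fourier coefficients form $b$ bursts of equal length at random positions. The samples are noiseless, the amplitudes are generic, and the $d$ stages use pairwise coprime moduli and $t$-error correcting checks. For asymptotically equal moduli and $b\to\infty$, we prove that the threshold and the limiting error curve above it are those of density evolution for random sparsity, however long the bursts are. (For exact recovery with $d=2$ and $t=1$, the burst length must also grow.) For such moduli and fixed $b$, a non-zero threshold exists if and only if $b\le dt$. For two bursts no longer than the smaller modulus, with $d=2$ and $t=1$, we give an exact formula for the failure probability. It settles a conjecture of Janakiraman, Emmadi, Narayanan and Ramchandran, which holds to first order for asymptotically equal moduli but fails as stated.**

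## I. Introduction

Consider a signal of length $N$ whose Discrete Fourier Transform (DFT) has $K$ non-zero coefficients. The Fast Fourier Aliasing-based Sparse Transform (FFAST) of Pawar and Ramchandran [1] folds the spectrum modulo $P_1,\dots,P_d$ and recovers it by peeling. Janakiraman, Emmadi, Narayanan and Ramchandran [2] identified this procedure with iterative decoding of a product code. Extending Justesen and Høholdt [3], they obtained the threshold $K=c_{d,t}P$ for a uniformly random support and moduli close to $P$. The constants $c_{d,t}$ are those that govern cores of random graphs and hypergraphs [4], [5].

Spectra in applications such as spectrum sensing consist of bands. For $d=2$, the authors of [2] proved worst-case guarantees for one and two bursts, and their simulations suggested that bursts are easier to recover than random supports. They conjectured that almost all pairs of bursts are recoverable up to $K=P_1+P_2-1$. Other algorithms have been designed for block-sparse spectra [6], [7], and multiple-burst correction by cyclic product codes goes back to Bahl and Chien [8]. We know of no threshold for FFAST with more than two bursts.

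In this paper, we find the threshold for a growing number of equal bursts, with asymptotically equal coprime moduli. It is $c_{d,t}$ for every burst length, and the fraction of coefficients lost above it is also independent of the length. The one qualification concerns $(d,t)=(2,1)$. There, short cycles cause an error floor for random supports [2], [9], and we show that long bursts remove it.

The harder half of this result is the converse. Density evolution describes only a bounded number of iterations, and structured graphs can decode far beyond its prediction, as spatially coupled codes do [10]. A few long bursts give a highly structured graph with little randomness, so the usual analysis of cores does not apply. We construct a stopping set that tolerates local damage, and repair its defects using the sparsity of a much smaller graph on the bursts. The use of robust local events is modeled on Riordan's treatment of the $k$-core [11].

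We then turn to a fixed number of bursts. A non-zero threshold exists exactly when $b\le dt$, and it never exceeds $(t+1)P$. For $t=1$ and $d\ge3$ this is below the threshold for random supports, so the advantage seen in [2] is special to two stages. For two equal bursts we classify the stopping sets. The threshold is $2\min(P_1,P_2)$, rather than $P_1+P_2$. When $P_1=P_2+1$, the fraction of pairs recovered at the conjectured endpoint tends to $3/\pi^2$.

We do not treat noise, bursts of unequal lengths, or the less-sparse regime of [2], in which the moduli share factors.

## II. System Model

Let $d\ge2$ and $t\ge1$ be fixed. Let $P_1,\dots,P_d$ be pairwise coprime, and let $N$ be a multiple of their product. Stage $i$ sub-samples the signal by $N/P_i$ at $2t$ consecutive delays. For each residue $z$ modulo $P_i$, short DFTs give
$$\sum_{n\equiv z\ (\mathrm{mod}\ P_i)}X[n]\,e^{2\pi\sqrt{-1}\,nu/N},\qquad 0\le u<2t .$$
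We call the residue class a *check* of stage $i$.

The decoder repeatedly solves a check with at most $t$ unknown non-zero coefficients, and subtracts these coefficients from the other stages. We assume that the amplitudes have a joint density. A check with more than $t$ unknowns is then almost surely not mistaken for a solvable one, so the outcome depends only on the support.

*Definition 1 (Stopping set):* A stopping set is a non-empty subset of the support that meets every check in either no points or at least $t+1$ points.

The unrecovered coefficients form the union of all stopping sets. The decoder *fails* if this union is non-empty, and $P_e$ denotes its size divided by $K$.

The support consists of the bursts $\{s_j,\dots,s_j+L-1\}\subset\mathbb Z_N$, $1\le j\le b$, so that $K=bL$. The $s_j$ are uniform, conditioned on the bursts being disjoint. Except in Section IV-A, we let $P\to\infty$ with
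$$P_i/P\to1,\qquad K/P\to c\in(0,\infty). \tag{1}$$

In the asymptotic proofs we drop the conditioning and work with labelled *points* $(j,x)$, $0\le x<L$. By the Chinese Remainder Theorem (CRT), the residues $a_{ij}=s_j \bmod P_i$ are then independent and uniform. The point $(j,x)$ lies in check $a_{ij}+x$ of stage $i$.

Disjointness has probability at least $(1-2K/N)^b$. This is bounded away from zero, and it tends to one for fixed $b$. Hence statements that hold with probability tending to one (w.h.p.) survive the conditioning, and so do positive lower bounds on probabilities when $b$ is fixed.

## III. Density Evolution and Thresholds for Many Bursts

Define
$$\pi_t(m)=\sum_{j\ge t}e^{-m}\frac{m^j}{j!},\qquad c_{d,t}=\inf_{m>0}\frac{m}{\pi_t(m)^{d-1}},\qquad f(q)=\pi_t(cq)^{d-1}.$$
Let $q^*$ be the largest fixed point of $f$ in $[0,1]$. The iterates $f^n(1)$ decrease to $q^*$, and $q^*=0$ for $c<c_{d,t}$.

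The ratio $m\pi_t'(m)/\pi_t(m)=te^{-m}m^t/(t!\,\pi_t(m))$ is strictly decreasing, so $m/\pi_t(m)^{d-1}$ is unimodal. Therefore, for $c>c_{d,t}$, there is $q_0\in[0,q^*)$ with $f(q)>q$ on $(q_0,q^*)$. In particular,
$$f^k(q)\to q^*\quad\text{as }k\to\infty,\text{ for every }q\in(q_0,1]. \tag{2}$$

*Theorem 2:* Assume (1), and let $b\to\infty$ at any rate.

1. If $c<c_{d,t}$, the whole spectrum is recovered w.h.p. For $(d,t)=(2,1)$, where $c_{2,1}=1$, we also require $L\to\infty$.
2. If $c>c_{d,t}$, then $P_e\to\pi_t(cq^*)^d>0$ in probability.

The proof occupies the rest of this section. Note that $L=o(P)$, so a burst has at most one point in any check.

### A. Messages and trees

A *message* is a triple $(j,x,i)$, sent by the point $(j,x)$ to its check in stage $i$. For each $i'\ne i$, the other points in the stage-$i'$ check of $(j,x)$ send messages to that check. These messages form one *group of children* of $(j,x,i)$.

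For a set $\mathcal M$ of messages, let $F(\mathcal M)$ consist of the messages that have at least $t$ children in $\mathcal M$ in each of their $d-1$ groups. The map $F$ is monotone. Let $\mathcal M_0$ be the set of all messages and $\mathcal M_n=F^n(\mathcal M_0)$. These sets decrease to a fixed point $\mathcal M_\infty$. The *density* of a set of messages is its size divided by $dK$.

The next lemma is the standard equivalence of peeling and message passing [12].

*Lemma 3:* A point is unrecovered if and only if all $d$ of its messages lie in $\mathcal M_\infty$.

*Proof:* The messages sent by a stopping set form a set $\mathcal M\subset F(\mathcal M)$, so they lie in $\mathcal M_\infty$.

Conversely, let $S$ be the set of points with all their messages in $\mathcal M_\infty$. A check that meets $S$ receives at least $t+1$ messages of $\mathcal M_\infty$. Each of their senders sees $t$ other such messages in this check, and also in each of its other checks. Hence each sender lies in $S$, and $S$ is empty or a stopping set. ■

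Taking children $k$ times gives the *depth-$k$ tree* of a message. We call the nodes at depth $k$ its *leaves*. Given a set of marked leaves, the root is *alive* if $k$ applications of the rule defining $F$ produce it from these leaves.

We shall use the following exploration. Starting from a burst $j$ and a stage $i$, reveal the bursts that overlap $j$ in the stages other than $i$. For each burst found, do the same in the stages other than the one in which it was found, and continue for a bounded number of steps.

Each explored arc meets a binomial number of bursts with bounded mean. The positions of a new burst in its other stages are uniform, apart from avoiding the arcs already explored. Thus, with probability $1-O(1/b)$, no two explored arcs in the same stage come within $2L$ of each other. The explorations from different bursts, or from different leaves of one tree, can therefore be coupled w.h.p. with independent ones.

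*Lemma 4:* For fixed $k$, the depth-$k$ tree of any given message is within total variation $o(1)$ of a branching process with $d-1$ independent Poisson$(c)$ groups of children per node. The coordinates $x'$ of the children are independent and uniform. Consequently, for fixed $n\ge1$, the density of $\mathcal M_n$ tends to $f^n(1)$ in probability. The fraction $Z_n$ of points with all their messages in $\mathcal M_n$ tends to $\pi_t(cf^{n-1}(1))^d$ in probability.

*Proof:* A burst covers a given check of stage $i$ with probability $L/P_i\sim c/b$, at a uniform coordinate. The exploration above gives the branching process. If its leaves are marked independently with probability $q$, the root is alive with probability $f^k(q)$. This gives the limits in expectation. Two random roots have asymptotically independent trees, so the variances vanish. ■

Since $P_e\le Z_n$, it follows that $P_e\le\pi_t(cq^*)^d+o(1)$ w.h.p.

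### B. Recovery below the threshold

*Lemma 5:* Theorem 2(1) holds when $(d,t)\ne(2,1)$.

*Proof:* Fix $\kappa$ with $c(1+1/\kappa)<c_{d,t}$, and let $\ell=\lceil L/\kappa\rceil$. Extend every burst to length $L+\ell-1$. By the bound just proved, w.h.p. the extended system has only $o(K)$ unrecovered points.

If $S$ is a stopping set of the original system, its translates by $0,\dots,\ell-1$ are stopping sets of the extended one. Every burst that meets $S$ thus contains at least $\ell$ unrecovered points of the extended system. Hence $S$ meets $o(K)/\ell=o(b)$ bursts.

It remains to exclude stopping sets that meet $v\le\gamma b$ bursts, for a small constant $\gamma$. In each stage, the arcs of these $v$ bursts form overlapping clusters of at least $t+1$ bursts each. There are at most $4^v$ ways to choose the first burst of every cluster and the cluster sizes. Given the positions of these first bursts, each remaining burst must start in a specified set of at most $vL$ residues. At least $vt/(t+1)$ bursts remain.

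Put $\theta=dt/(t+1)\ge4/3$. The probability of such a stopping set is at most
$$\sum_{1\le v\le\gamma b}\left[\frac{eb}{v}\,4^d\left(\frac{2cv}{b}\right)^{\theta}\right]^v ,$$
which tends to zero if $\gamma$ is small enough. ■

*Lemma 6:* For $(d,t)=(2,1)$ and $c<1$, the failure probability is $O(1/b+1/L)$.

*Proof:* Let $P_0=\min(P_1,P_2)$. For large $P$, the ratio $bL/P_0$ is at most a constant smaller than one. A stopping set contains a cycle of points in which consecutive points share a check, alternately in stages 1 and 2.

Call a step from $(j,x)$ to $(j',x')$ in stage $i$ a *link* between $j$ and $j'$. Its *offset* is $x'-x\equiv a_{ij}-a_{ij'}\pmod{P_i}$. Since $2L<P_0$, the link determines its offset. If $r$ links form a forest in each stage, they have prescribed offsets with probability at most $P_0^{-r}$. The offsets between $n$ consecutive points can take at most $nL^{n-1}$ values, because we can translate the points until their least coordinate is zero.

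Follow the cycle once. Call a step a *hit* if it enters a previously visited burst and joins two bursts that the earlier links of its stage do not connect. The step leaving a newly visited burst uses a stage in which that burst has no link. It therefore either reaches another new burst or is a hit.

Suppose that there are at least two hits. Up to the second one, we see a run of $n_1$ new bursts and a hit, and later a run of $n_2\ge0$ new bursts leaving an old burst and a second hit. The links of the two runs and the two hits form a forest in each stage. Each hit has at most $2L$ possible offsets. The expected number of such configurations is at most
$$\sum_{n_1,n_2}O\big((n_1+n_2)^{O(1)}\big)\,b^{n_1+n_2}(L/P_0)^{n_1+n_2+1}=O(1/b).$$

Suppose instead that there is one hit, and that the cycle visits $n$ bursts. Exactly $n$ steps join different components within their stage, so the two stages have $2n-n=n$ components in total. Each component has at least two bursts, and hence exactly two. The links then form one alternating cycle of bursts, around which the cycle of points winds in a fixed direction. Its $n$ offsets must sum to zero. The expected number of these configurations is at most
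$$\sum_n 2b^n\,nL^{n-1}P_0^{-n}=O(1/L).\qquad ■$$

### C. Stopping sets above the threshold

Let $c>c_{d,t}$, and fix $\epsilon>0$ with $q^*-3\epsilon>q_0$. We will show that the expected density of $\mathcal M_\infty$ is at least $q^*-3\epsilon-o(1)$. The constants $k,\kappa,\delta$ below are chosen in this order, before $P\to\infty$.

Call the root of a marked tree *robustly alive* if it is alive and remains so when any one leaf is unmarked. Put $\eta_k=f^k(1)-f^k(q^*-3\epsilon)$, which tends to zero by (2).

*Lemma 7:* Mark the leaves of the depth-$k$ branching process independently, each with probability at least $q^*-2\epsilon$. Let $B$ be the event that the root would be alive with all leaves marked, but is not robustly alive with the given marks. Then $\Pr(B)\le\eta_k/\epsilon$.

*Proof:* Erase each mark independently with probability $\epsilon$. On $B$, the root is then dead with conditional probability at least $\epsilon$. Each leaf is still marked with probability at least $q^*-3\epsilon$, so $\epsilon\Pr(B)\le\eta_k$. ■

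Fix $k$ with $\lceil2/\epsilon\rceil\eta_k/\epsilon\le\epsilon/3$. For a large integer $\kappa$, we make three partitions.

* Split $\{0,\dots,L-1\}$ into at most $\kappa$ *cells* of length $\ell=\lceil L/\kappa\rceil$, the last possibly shorter.
* Split each cell into at most $\lceil2/\epsilon\rceil$ *pieces* of length at most $\lfloor\epsilon\ell/2\rfloor+1$.
* Split each $\mathbb Z_{P_i}$ into *blocks*, which are arcs of length between $\kappa L$ and $2\kappa L$.

A *bundle* $(j,C,i)$ is the set of messages $(j,x,i)$ with $x$ in the cell $C$. It is *regular* if the following two conditions hold.

* The depth-$k$ trees of its messages are translates of each other. That is, increasing $x$ by one increases every coordinate in the tree by one and changes nothing else.
* Every check used to form these trees is at distance at least $L$ from the ends of its block.

Consider one check in the tree. As $x$ runs through $C$, a burst enters or leaves it with probability $O((\ell-1)/L)=O(1/\kappa)$. It comes too close to the end of a block with probability $O(1/\kappa)$. The expected size of the tree is bounded in terms of $k$. We can therefore fix $\kappa$ so that each bundle is irregular with probability at most $\epsilon/3$ for large $P$.

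Let $\mathcal R$ be a union of bundles. For a piece $I$ with first element $x$, mark a leaf $(j',x',i')$ in the tree of $(j,x,i)$ if
$$(j',x'+u,i')\in\mathcal R\quad\text{for all }0\le u<|I|.$$
Let $\Phi(\mathcal R)$ be the union of the regular bundles in which the root is robustly alive for every piece. The map $\Phi$ is monotone, so the sets $\mathcal R_n=\Phi^n(\mathcal M_0)$ decrease.

*Lemma 8:* For each fixed $n$ and all large $P$, every bundle lies in $\mathcal R_n$ with probability at least $q^*-\epsilon$.

*Proof:* We use induction on $n$, the case $n=0$ being trivial. Fix a bundle and one of its pieces $I$, and mark the leaves according to $\mathcal R_n$.

The coordinate $x'$ of a leaf is uniform. There are at most $2L/\ell$ cells, so $x'$ is among the last $|I|-1$ positions of its cell with probability at most $\epsilon$. Otherwise, the leaf is marked whenever its bundle lies in $\mathcal R_n$.

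Membership of that bundle in $\mathcal R_n$ is determined by an exploration of bounded depth from the leaf's burst, through the stages other than the leaf's own. By Section III-A, up to an event of probability $o(1)$, the leaves are marked independently with probability at least $q^*-2\epsilon$. Lemma 7 therefore applies to each piece.

With all leaves marked, the root is alive with probability $f^k(1)-o(1)\ge q^*-o(1)$. For a regular bundle, this event is the same for all pieces. Hence the bundle lies in $\mathcal R_{n+1}$ with probability at least
$$q^*-\frac\epsilon3-\Big\lceil\frac2\epsilon\Big\rceil\frac{\eta_k}{\epsilon}-o(1)\ \ge\ q^*-\epsilon.\qquad ■$$

There are at most $d\kappa b$ bundles. For any $\delta>0$, some $n\le n_0=\lceil d\kappa/\delta\rceil$ therefore has at most $\delta b$ bundles in $\mathcal R_n\setminus\mathcal R_{n+1}$. Fix such an $n$, which may depend on the support. Let $U_0$ be the set of bursts that own these defective bundles. It remains to remove them without starting an avalanche.

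Let $H$ be the bipartite graph on bursts and blocks in which burst $j$ is joined, for each $i$, to the block containing $a_{ij}$. An *ear* of a vertex set $U$ is a non-backtracking walk of length at most $8k$ with both ends in $U$ and a non-empty interior outside $U$.

*Lemma 9:* If $\delta$ is small enough, then with probability at least $1-\epsilon-o(1)$ the following holds. Every set $U_0$ of at most $\delta b$ bursts lies in a set $U$ that has no ear and has at most $\epsilon b$ bursts within distance $2k$.

*Proof:* Constants here may depend on $k$, $\kappa$ and $\epsilon$. Put $\alpha=1/(17k)$. The graph $H$ has $O(b)$ vertices. A given set of $v$ vertices has at most $dv$ edges leaving its bursts, and each lands in the set independently with probability $O(v/b)$.

The probability that some set of $v$ vertices spans at least $(1+\alpha)v$ edges is thus at most $(O(1)(v/b)^\alpha)^v$. Summing over $v$, there is $\gamma>0$ such that w.h.p. no non-empty set of at most $\gamma b$ vertices does so.

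Starting from $U_0$, add the vertices of an ear as long as one exists. Each addition brings at most $8k$ vertices. It also raises the number of spanned edges minus the number of vertices by at least one. Indeed, after contracting the current set to a vertex, the ear cannot trace a tree, since it would backtrack at its farthest vertex.

After $2|U_0|$ additions there would be at most $17k|U_0|$ vertices, and at least $|U_0|$ more edges than vertices. This is impossible if $17k\delta\le\gamma$ and $U_0$ is non-empty. The process therefore stops with $|U|\le17k\delta b$.

Finally, the squared degrees of $H$ have expected sum $O(b)$. With probability at least $1-\epsilon$, their sum is at most $Ab$ for a constant $A$. By Cauchy–Schwarz, any $\beta b$ vertices then have at most $\sqrt{A\beta}\,b$ neighbors. Apply this $2k$ times and take $\delta$ small. ■

*Proof of Theorem 2(2):* Work on the event of Lemma 9. Call a message $(j,x,i)$ *exposed* if a non-backtracking walk of length at most $2k$ leads from $j$ to $U$ without using the stage-$i$ edge as its first step. This includes the case $j\in U$. Let $\mathcal R'$ be the set of messages in $\mathcal R_n$ that are not exposed. We claim that
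$$\mathcal R'\subset F^k(\mathcal R'). \tag{3}$$

Take $(j,x,i)\in\mathcal R'$. Since $j\notin U_0$, its bundle lies in $\Phi(\mathcal R_n)$. Thus the bundle is regular, and the message is robustly alive when the leaves belonging to $\mathcal R_n$ are marked.

By regularity, all bursts passing through a check used in the tree are joined in $H$ to the same block. Distinct leaves therefore give distinct non-backtracking walks of length $2k$ from $j$, none beginning in stage $i$. These walks avoid $U$, because the root is not exposed.

Suppose that two leaves are exposed. Each of their walks extends, without backtracking, to a first vertex in $U$ within $2k$ further steps. The two extended walks diverge at a vertex outside $U$. Going backwards along one to that vertex, and then forwards along the other, gives an ear. This is a contradiction, so at most one leaf is exposed. Robustness now gives (3).

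Iterating (3) shows that $\mathcal R'\subset\mathcal M_\infty$. The set $\mathcal R_n$ contains $\mathcal R_{n_0}$, whose expected density is at least $q^*-\epsilon$ by Lemma 8. The exposed messages have density at most $\epsilon$, and the event of Lemma 9 fails with probability at most $\epsilon+o(1)$. Hence $\mathcal M_\infty$ has expected density at least $q^*-3\epsilon-o(1)$.

As $\epsilon$ is arbitrary, Lemmas 3 and 4 give, for each fixed $r\ge1$,
$$0\le\mathbb E(Z_r-P_e)\le\frac{\mathbb E|\mathcal M_r\setminus\mathcal M_\infty|}{K}\le d\,(f^r(1)-q^*)+o(1).$$
Letting $r\to\infty$ and using the limit of $Z_r$ completes the proof. ■

## IV. A Fixed Number of Bursts

### A. $b=2$

Let $d=2$, $t=1$ and $N=P_1P_2$, where $P_1>P_2\ge2$ are any coprime integers. Put $\Delta=P_1-P_2$. We place the bursts at $0$ and $s$, so that $N-2L+1$ values of $s$ give disjoint bursts.

For each $n$ coprime to $\Delta$, define integers $m_n$ and $h_n$ by
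$$nh_n+m_n\Delta=P_2,\qquad 0\le m_n<n. \tag{4}$$
Write $\varphi$ for Euler's function and $y_+=\max(y,0)$.

*Theorem 10:* Let $L\le P_2$ and $G=P_2-L$. The number of values of $s$ for which the bursts are disjoint and the decoder fails is exactly
$$\sum_{n\ge2,\ \gcd(n,\Delta)=1}\varphi(n)\,\big(2(h_n-G)-1\big)_+ . \tag{5}$$
The total number of unrecovered coefficients over these values is $\sum2n\varphi(n)(h_n-G)_+^2$, with the same range of summation.

*Proof:* Each check has at most one point from each burst, so the stopping sets are unions of disjoint cycles. Let a cycle use the coordinates $x_0<\dots<x_{n-1}$ of the first burst and $y_0<\dots<y_{n-1}$ of the second. The case $n=1$ means that the bursts intersect.

Translation preserves cyclic order. Hence there are $u$ and $v$ such that, with indices modulo $n$,
$$s+y_i\equiv x_{i+u}\pmod{P_1},\qquad s+y_i\equiv x_{i+v}\pmod{P_2}. \tag{6}$$
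These points form a single cycle exactly when $r=u-v$ is coprime to $n$.

Let $g_i=x_{i+1}-x_i$ for $0\le i<n-1$, and let $g_{n-1}=P_2-(x_{n-1}-x_0)$. These are the cyclic gaps modulo $P_2$. The cyclic gaps modulo $P_1$ are $g_i+\Delta[i\equiv-1]$, where $[\cdot]$ is an indicator. Define $g_i'$ in the same way from the $y_i$. By the CRT, (6) holds for some $s$ if and only if
$$g_i'=g_{i+v},\qquad g_i'+\Delta[i\equiv-1]=g_{i+u}+\Delta[i+u\equiv-1].$$
Eliminating $g'$ gives
$$g_{j+r}-g_j=\Delta\big([j\equiv v-1]-[j+r\equiv-1]\big).$$

Define $m\in\{0,\dots,n-1\}$ by $v\equiv-(m+1)r\pmod n$. Since $r$ generates $\mathbb Z_n$, the last equation determines $g$ up to an additive constant $h$:
$$g_j=\begin{cases}h+\Delta,& j\equiv-1-r,\ -1-2r,\ \dots,\ -1-mr,\\ h,&\text{otherwise.}\end{cases}$$
The gaps sum to $P_2$, so $nh+m\Delta=P_2$. As $\gcd(\Delta,P_2)=1$, this forces $\gcd(n,\Delta)=1$, $m=m_n$ and $h=h_n$.

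We have $g_{n-1}=g'_{n-1}=h_n$. Both point sets thus have span $P_2-h_n$, and they fit in the bursts exactly when
$$0\le x_0,y_0<h_n-G. \tag{7}$$
Conversely, any $n$ coprime to $\Delta$, any $r$ coprime to $n$ and any $x_0,y_0$ satisfying (7) define a cycle by these formulas. By (6), its separation is $s=s_{n,r}+x_0-y_0$ for a constant $s_{n,r}\in\mathbb Z_N$. So each pair $(n,r)$ accounts for $(2(h_n-G)-1)_+$ values of $s$, and for $(h_n-G)_+^2$ cycles of $2n$ points.

It remains to show that different pairs $(n,r)$ give different values of $s$. Fix $s$, and consider all points of the first burst that lie on cycles. Passing to the partner in stage 2, and then to its partner in stage 1, permutes these points and preserves their cyclic order. This permutation is therefore a rotation. All its orbits have the same length $n$ and the same step $r$. In particular, a value of $s$ with $n\ge2$ gives disjoint bursts. ■

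Since $h_n\le P_2/2$ for $n\ge2$, the sum (5) vanishes for $L\le P_2/2$. This recovers [2, Theorem 15]. The cycles found in [2, Lemma 13] are of the type $m_n=0$.

*Corollary 11:* Let $p$ be the failure probability for two bursts of length $L$.

1. If $L=P_2-G$ with $G\ge0$, then $p\le2/(G+1)$.
2. If $P_1=P_2+1\to\infty$ and $L=P_2-G$ with $G\ge0$ fixed, then
$$p\to\frac3{\pi^2}\Big(\frac1{(G+1)^2}+2\sum_{j\ge G+2}\frac1{j^2}\Big).$$
For $G=0$, that is, for $K=P_1+P_2-1$, the limit is $1-3/\pi^2$.
3. If $L>P_2$, then $p\ge\min\{1,(2(L-P_2)-1)/P_1\}-2L/N$.

*Proof:* 1) Only $2\le n\le P_2/(G+1)$ contribute to (5), and each term is at most $2P_2$. The sum is thus at most $2(P_2^2-P_2)/(G+1)$, while $N-2L+1\ge P_2^2-P_2$.

2) Here $h_n=\lfloor P_2/n\rfloor$. Let $T(y)=\sum_{n\le y}\varphi(n)$. Up to the term $n=1$, which is $O(P_2)$, the sum (5) equals
$$T\big(P_2/(G+1)\big)+2\sum_{j\ge G+2}T(P_2/j).$$
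Now use $T(y)\le y^2$, the classical estimate $T(y)\sim3y^2/\pi^2$, and dominated convergence.

3) Suppose that $s\equiv x-y\pmod{P_1}$ with $0\le x,y<L-P_2$. If the bursts are disjoint, then $x$, $x+P_2$, $s+y$ and $s+y+P_2$ form a stopping set. This covers $\min\{P_1,2(L-P_2)-1\}$ residues of $s$, and fewer than $2L$ values of $s$ give intersecting bursts. ■

This settles the conjecture of [2] for equal bursts, the case simulated there. Recovery holds w.h.p. whenever $2P_2-K\to\infty$. If $P_1/P_2\to1$, this covers every fixed fraction below one of the conjectured range. The conjecture fails at its endpoint when $P_1=P_2+1$. If $P_1/P_2\to\rho>1$, it fails whenever $K/P_2$ tends to a limit in $(2,1+\rho)$.

### B. Arbitrary $b$

We return to general $d$ and $t$ under (1). For fixed $b$, let $c(b)$ be the supremum of the values of $c$ for which the failure probability tends to zero, with $c(b)=0$ if there are none.

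*Theorem 12:* If $b>dt$, the failure probability is bounded away from zero for every $c>0$, so $c(b)=0$. If $b\le dt$, then $1\le c(b)\le t+1$. Moreover, $c(t+1)=t+1$.

*Proof:* First let $b>dt$. We adapt the construction of low-weight words in quasi-cyclic codes by MacKay and Davey [13]. Select $dt+1$ bursts. With probability bounded away from zero, all their residues $a_{ij}$ lie in $[0,(L-1)/(dt)]$.

For each selected $j$, consider the maps $\sigma$ that assign the other $dt$ selected bursts to stages, with exactly $t$ bursts per stage. Let $S$ consist of all the points
$$\Big(j,\ \sum_{j'\ne j}a_{\sigma(j')j'}\Big).$$
Their coordinates are less than $L$. Fix such a point and a stage $i$. For each of the $t$ bursts $j'$ with $\sigma(j')=i$, assign $j$ to stage $i$ in place of $j'$. This gives a point of burst $j'$ in the same check of stage $i$. Hence $S$ is a stopping set.

Next let $b\le dt$ and $c<1$. Every stage has an empty check, and we cut $\mathbb Z_{P_i}$ there. Burst $j$ becomes an integer interval that starts at some $a'_{ij}\in\{a_{ij},a_{ij}+P_i\}$.

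Suppose that a stopping set meets $b'$ bursts, and let $x_j$ be its least coordinate in burst $j$. The leftmost check that it meets in stage $i$ contains the points $(j,x_j)$ of at least $t+1$ bursts. Join $i$ to these bursts. The resulting bipartite graph has $d+b'$ vertices and at least $d(t+1)\ge d+b'$ edges, so it contains a cycle.

Summing the equalities $a'_{ij}+x_j=a'_{ij'}+x_{j'}$ around this cycle cancels the $x_j$. What remains is a non-trivial linear equation in the $a_{ij}$. There are $O(1)$ possible equations, and each holds with probability $O(1/P)$. Thus $c(b)\ge1$.

Now let $c>t+1$. For small $\epsilon$, consider the event that each $a_{ij}$ lies within $\epsilon P$ of $jP_i/b$. It has probability bounded away from zero. On this event, every check contains at least $\lfloor(L-2\epsilon P)b/P_i\rfloor\ge t+1$ points, so decoding cannot start. Thus $c(b)\le t+1$.

Finally, let $b=t+1$ and $c<t+1$, so that $\min_iP_i-L=\Omega(P)$. Each check that meets a stopping set then contains exactly one of its points from every burst. Restricting to two bursts and two stages gives a stopping set for $t=1$. By Corollary 11(1), this has probability $O(1/P)$. ■

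We have not determined the exact value of $c(b)$ for the other $b\le dt$.

## V. Numerical Examples

The values below are evaluated from the formulas above. Table I gives the limiting failure probability for two bursts when $P_1=P_2+1$.

**TABLE I. Limiting failure probability at $K=P_1+P_2-1-2G$**

| $G$ | 0 | 1 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| $\lim p$ | 0.696 | 0.316 | 0.206 | 0.154 | 0.055 |

For the length $N=251\times250$ simulated in [2], take $K=400$, so that $G=50$. Only $n=2,3,4$ contribute to (5), with $h_n=125,83,62$. Exactly $149+130+46=325$ of the $62351$ separations fail, and the mean of $P_e$ is about $1.5\times10^{-3}$.

Table II collects the thresholds on $K/P$ for $t=1$. The values $c_{3,1}$ and $c_{4,1}$ are taken from [2].

**TABLE II. Thresholds for exact recovery with $t=1$**

| | $b=2$ | fixed $b>d$ | $b,L\to\infty$ | random support |
|---|---|---|---|---|
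| $d=2$ | 2 | 0 | 1 | 0 |
| $d=3$ | 2 | 0 | 2.455 | 2.455 |
| $d=4$ | 2 | 0 | 3.090 | 3.090 |

## References

[1] S. Pawar and K. Ramchandran, "Computing a $k$-sparse $n$-length discrete Fourier transform using at most $4k$ samples and $O(k\log k)$ complexity," arXiv:1305.0870, 2013.

[2] N. T. Janakiraman, S. Emmadi, K. Narayanan and K. Ramchandran, "Exploring connections between sparse Fourier transform computation and decoding of product codes," in *Proc. Allerton Conf.*, 2015.

[3] J. Justesen and T. Høholdt, "Analysis of iterated hard decision decoding of product codes with Reed–Solomon component codes," in *Proc. IEEE Inf. Theory Workshop*, 2007.

[4] B. Pittel, J. Spencer and N. Wormald, "Sudden emergence of a giant $k$-core in a random graph," *J. Combin. Theory Ser. B*, vol. 67, 1996.

[5] M. Molloy, "Cores in random hypergraphs and Boolean formulas," *Random Structures Algorithms*, vol. 27, 2005.

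[6] V. Cevher, M. Kapralov, J. Scarlett and A. Zandieh, "An adaptive sublinear-time block sparse Fourier transform," in *Proc. ACM STOC*, 2017.

[7] S. Bittens, R. Zhang and M. A. Iwen, "A deterministic sparse FFT for functions with structured Fourier sparsity," arXiv:1705.05256, 2017.

[8] L. R. Bahl and R. T. Chien, "Single- and multiple-burst-correcting properties of a class of cyclic product codes," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[9] B. Ghazi, H. Hassanieh, P. Indyk, D. Katabi, E. Price and L. Shi, "Sample-optimal average-case sparse Fourier transform in two dimensions," arXiv:1303.1209, 2013.

[10] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] O. Riordan, "The $k$-core and branching processes," *Combin. Probab. Comput.*, vol. 17, 2008.

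[12] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[13] D. J. C. MacKay and M. C. Davey, "Evaluation of Gallager codes for short block length and high rate applications," in *Codes, Systems, and Graphical Models*. Springer, 2001.
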